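# SEQUENTIAL SELECTION OF EXPERIMENTS: A SHORT PROOF OF GRAY'S THEOREM

Claude

*Autonomous unpublished manuscript*

**0. Summary.** A statistician chooses experiments one at a time, decides when to stop, and then takes a terminal action. Gray [5] gave two conditions on a sequence $\{T_n\}$ of statistics, parameter sufficiency (PARS) and policy sufficiency (POLS), under which all three choices can be made from the current $T_n$ alone. We give a short proof of his main result, under its original hypotheses.

THEOREM. *Let $\{T_n\}$ be* PARS *and* POLS, *and let the cost of stopping at time $n$ depend on the data only through $T_n$. Then every policy has the same risk function as some policy based on $\{T_n\}$.*

The proof treats stopping, selection and terminal action as one decision. One weighted average defines the new policy, and the two policies then satisfy the same recursion. Gray's theorems on terminal actions and on fixed stopping follow from the same formula.

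**1. Introduction.** The result above is Theorem 3.5 of Gray [5]. It extends a theorem of Bahadur [1], in which the experiments are fixed in advance; Ferguson [4] gives a textbook account of that case. Gray's is the only earlier proof of the general theorem that we know. It constructs three rules separately, using his Lemma 2.1 and Theorem 3.1. It then substitutes them one at a time into nested conditional expectations, in his Lemmas 3.1 and 3.2.

Here there is one rule, (7), and one calculation, (8). The induction that follows needs no calculation. The only preliminary is the textbook fact that a sufficient statistic admits a parameter-free conditional distribution, and we include its proof. Merging the rules also corrects a slip in the selection rule displayed in [5], as shown at the end of Section 2.

The ingredients are old. Placing experiments and terminal actions in one decision space goes back to Wald [9]. Ratios of conditional expectations are the usual way to condition on a stopping time, and appear in [1] and in equation (106) of [5].

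The induction is that of Derman and Strauch [2], whose argument is the closest to ours. They showed that a memoryless policy can reproduce the state-decision distributions of any policy in a finite controlled Markov chain. Related results are given by Strauch [8] for Borel spaces, by Feinberg, Mandava and Shiryaev [3] for continuous time, and by Laroche, Tachet des Combes and Buckman [6] for occupancy measures. These results presuppose a Markov transition law, and applying them at each parameter value gives a policy that may depend on that value. We invoke none of them. Our contribution is to combine the old ideas so that PARS and POLS are each used once, with no need to construct a transition kernel or to pass through transitivity.

We treat optional stopping first, since the fixed case then needs no separate argument.

**2. Selection with optional stopping.**

2.1. *Problem.* The model is that of [5]. Observations, experiments and terminal actions lie in Euclidean Borel sets $\mathfrak X$, $\mathcal E$, $\mathcal A$, which carry σ-finite measures $\mu_X$, $\mu_E$, $\mu_A$. The history at time $n$ is $H_n=(X_1,\dots,X_n,E_1,\dots,E_n)$, and $H_0$ is constant.

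All functions of these variables are Borel. After a change on null sets, every conditional density integrates to one at every value of the conditioning variable. We allow a density to be infinite on a null set, where it could equally be reset to zero, and we put $0\cdot\infty=0$. We write $\mathbb E[Y;F]$ for $\mathbb E[YI_F]$.

A *policy* consists of stopping probabilities $\phi_n(h)$, selection densities $\gamma_n(e\mid h)$ and terminal action densities $\delta_n(a\mid h)$, none depending on the unknown state $\theta$. The $\gamma_n$ and the population densities $f_\theta(x_{n+1}\mid h_n,e_{n+1})$ determine the law $P_{\theta,\gamma}$ of the unstopped process. Given that process, the stopping time $N$ is at least $n$ with probability

$$w_n(H_n)=\prod_{j<n}\bigl(1-\phi_j(H_j)\bigr).$$

If $N=n$, the action $A$ is drawn from $\delta_n(\cdot\mid H_n)$. The *risk* is the expectation of $L(\theta,A)+C_N(\theta,H_N)$. The terminal loss $L$ and the sampling costs $C_n$ have a common lower bound or a common upper bound. Policies that may never stop can be excluded, or charged an amount depending only on $\theta$ when $N=\infty$; the proof covers both conventions. A class of policies is *essentially complete* if, for every policy, some member of the class has no greater risk at any $\theta$.

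We now merge the three rules. Let $\mathcal D$ be the disjoint union of $\mathcal A$ and $\mathcal E$, and let $\mu$ equal $\mu_A$ on the first part and $\mu_E$ on the second. The *decision* $D_n$ is $A$ if $N=n$, and $E_{n+1}$ if $N>n$. Its density is

$$\pi_n(z\mid h)=\begin{cases}\phi_n(h)\,\delta_n(z\mid h),& z\in\mathcal A,\\ (1-\phi_n(h))\,\gamma_n(z\mid h),& z\in\mathcal E.\end{cases}\tag{1}$$

That is, for every $u\ge0$,

$$\mathbb E_{\theta,\pi}[u(H_n,D_n);N\ge n]=\int \mathbb E_{\theta,\gamma}\bigl[w_n(H_n)\,\pi_n(z\mid H_n)\,u(H_n,z)\bigr]\,d\mu(z).\tag{2}$$

Conversely, any sequence $\pi=(\pi_n)$ of conditional densities on $\mathcal D$ comes from a policy. Take $\phi_n$ to be the mass of $\mathcal A$, and take $\delta_n$ and $\gamma_n$ to be the normalized restrictions to $\mathcal A$ and $\mathcal E$. On a part of mass zero, use a fixed density. We therefore denote policies by $\pi$.

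2.2. *Concepts of sufficiency.* Let $T_n=T_n(H_n)$ be statistics with Euclidean values. A rule or policy is *based on* $\{T_n\}$ if at each time $n$ it depends on $h$ only through $T_n(h)$. If every $\pi_n$ has this property, so do the three rules just recovered from $\pi$.

The sequence $\{T_n\}$ is PARS if, for each $\gamma$, $n$ and Borel set $F$, one function of $t$ is a version of $P_{\theta,\gamma}\{H_n\in F\mid T_n=t\}$ for all $\theta$.

It is POLS if, for each $\theta$, $n$ and Borel set $B$, one function $q(t,e)$ is a version of

$$P_{\theta,\pi}\{T_{n+1}\in B\mid T_n=t,\ E_{n+1}=e,\ N\ge n+1\}$$

for all policies. We may take $0\le q\le1$. Setting $q(t,a)=0$ for $a\in\mathcal A$, we obtain

$$P_{\theta,\pi}\{T_{n+1}\in B,\ N\ge n+1\}=\mathbb E_{\theta,\pi}[q(T_n,D_n);N\ge n]\quad\text{for every }\pi.\tag{3}$$

Neither side changes if we force a stop at time $n+1$. So (3) holds for every $\pi$ even if POLS is assumed only for policies that terminate.

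The next lemma is classical; see Lehmann and Romano [7], Section 2.6. It concerns a single time $n$ and does not involve stopping.

LEMMA 2.1. *Let $\{T_n\}$ be* PARS, *and fix $\gamma$ and $n$. There is a probability kernel $K_n(dh\mid t)$, not depending on $\theta$, such that the average $\bar g(t)=\int g(h)K_n(dh\mid t)$ satisfies*

$$\mathbb E_{\theta,\gamma}[g(H_n)v(T_n)]=\mathbb E_{\theta,\gamma}[\bar g(T_n)v(T_n)]\tag{4}$$

*for all $\theta$ and all $g,v\ge0$.*

PROOF. Identify the space of histories with a Borel set $S$ of real numbers. For each rational $r$, choose a version of $P_{\theta,\gamma}\{H_n\le r\mid T_n=t\}$ common to all $\theta$. These values extend to the distribution function of a probability $K_n(\cdot\mid t)$ unless one of countably many conditions fails: monotonicity, right continuity, or the limits at $\pm\infty$. The exceptional set of $t$ is Borel, does not depend on $\theta$, and is null for every $\theta$. On it, let $K_n$ be a fixed point mass in $S$.

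By the monotone class theorem, $K_n$ is a kernel and satisfies (4). In particular, $K_n(S\mid T_n)=1$ almost surely for every $\theta$. Use the same point mass wherever $K_n(S\mid t)<1$. ∎

2.3. *Essential completeness of policies based on $\{T_n\}$.* The following lemma constructs the new policy.

LEMMA 2.2. *Let $\{T_n\}$ be* PARS. *For every policy $\pi$ there is a policy $\pi^0$ based on $\{T_n\}$ such that, for all $\theta$, $n$ and $u\ge0$,*

$$\mathbb E_{\theta,\pi}[u(T_n,D_n);N\ge n]=\mathbb E_{\theta,\pi}[u^0(T_n);N\ge n],\tag{5}$$

*where*

$$u^0(t)=\int u(t,z)\,\pi_n^0(z\mid t)\,d\mu(z).\tag{6}$$

PROOF. With the $w_n$ and $K_n$ belonging to $\pi$, put

$$\pi_n^0(z\mid t)=\frac{\int w_n(h)\,\pi_n(z\mid h)\,K_n(dh\mid t)}{\int w_n(h)\,K_n(dh\mid t)},\tag{7}$$

and use a fixed density where the denominator $\bar w_n(t)$ is zero. This definition does not involve $\theta$. By Tonelli's theorem, $\pi_n^0$ is jointly Borel and integrates to one in $z$, so $\pi^0$ is a policy based on $\{T_n\}$.

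The numerator of (7) vanishes whenever the denominator does, so it always equals $\bar w_n(t)\pi_n^0(z\mid t)$. For each $z$, two applications of (4) now give

$$\begin{aligned}\mathbb E_{\theta,\gamma}[w_n(H_n)\,\pi_n(z\mid H_n)\,u(T_n,z)]&=\mathbb E_{\theta,\gamma}[\bar w_n(T_n)\,\pi_n^0(z\mid T_n)\,u(T_n,z)]\\&=\mathbb E_{\theta,\gamma}[w_n(H_n)\,\pi_n^0(z\mid T_n)\,u(T_n,z)].\end{aligned}\tag{8}$$

Integrate over $z$. By (2), the two ends become the two sides of (5). ∎

A first consequence is Theorem 3.4 of [5], which allows arbitrary sampling costs. It is not needed for the main theorem.

THEOREM 2.1. *Under* PARS, *the policies whose terminal action rule is based on $\{T_n\}$ form an essentially complete class.*

PROOF. Let $\phi^0,\gamma^0,\delta^0$ be the rules of $\pi^0$. For a Borel set $B\subset\mathcal A$, put $v(t)=\int_B\delta_n^0(a\mid t)\,d\mu_A(a)$. The functions $I_B(z)$ and $v(t)I_{\mathcal A}(z)$ have the same average (6), namely $\phi_n^0v$. Hence (5) gives

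$$P_{\theta,\pi}\{A\in B,\ N=n\}=\mathbb E_{\theta,\pi}[v(T_n);N=n].$$

The right side is the probability of the same event under $(\phi,\gamma,\delta^0)$. Replacing $\delta$ by $\delta^0$ thus preserves the expected terminal loss, and it has no effect on the sampling cost. ∎

We come to the main theorem. By the *law of $Y$ on* an event $F$ we mean the measure $B\mapsto P(\{Y\in B\}\cap F)$.

THEOREM 2.2. *Let $\{T_n\}$ be* PARS *and* POLS. *For every $\theta$ and $n$, the law of $(T_n,D_n)$ on $\{N\ge n\}$ is the same under $\pi$ and $\pi^0$. If $C_n(\theta,H_n)=C_n'(\theta,T_n)$ for all $n$, then $\pi$ and $\pi^0$ have the same risk function, and the policies based on $\{T_n\}$ form an essentially complete class.*

PROOF. Fix $\theta$. Identity (5) holds under $\pi$ by Lemma 2.2. It holds under $\pi^0$, with the same $u^0$, by (2). Identity (3) holds under both policies with the same $q$. So the two policies obey the same recursion:

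- by (5), the law of $T_n$ on $\{N\ge n\}$ determines the law of $(T_n,D_n)$ on $\{N\ge n\}$;
- by (3), the latter determines the law of $T_{n+1}$ on $\{N\ge n+1\}$.

They start alike, since $T_0$ is constant and $N\ge0$ always. The laws therefore agree for all $n$.

Restricting to $D_n\in\mathcal A$ shows that the laws of $(T_n,A)$ on $\{N=n\}$ agree. Hence so do $P\{N=\infty\}$ and the law of $(N,T_N,A)$ on $\{N<\infty\}$. These determine the risk, and they show that $\pi^0$ terminates almost surely whenever $\pi$ does. ∎

By monotone convergence, the risks also agree for any loss $\sum_{n\le N}c_n(\theta,T_n,D_n)$ with $c_n\ge0$. Thus costs that accumulate from stage to stage, which [5] admits only for fixed stopping, are allowed with optional stopping too.

EXAMPLE. *Dependence between stopping and selection.* When the denominators are positive, the three rules contained in (7) are

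$$\phi_n^0=\frac{\overline{w_n\phi_n}}{\overline{w_n}},\qquad \delta_n^0=\frac{\overline{w_n\phi_n\delta_n}}{\overline{w_n\phi_n}},\qquad \gamma_n^0=\frac{\overline{w_n(1-\phi_n)\gamma_n}}{\overline{w_n(1-\phi_n)}}.\tag{9}$$

The first two are Gray's rules (121) and (118). The third conditions on $N>n$, whereas his (122), read literally, conditions on $N\ge n$.

The difference matters. Let $\mathfrak X=\mathcal E=\{0,1\}$, and let each observation be a fair coin toss, whatever the past and whatever $\theta$. Put $T_2=E_2$, and let every other $T_n$ be constant. PARS holds because nothing depends on $\theta$. POLS holds because $T_{n+1}$ is a function of $E_{n+1}$.

Take $\phi_0=0$, $\phi_1=X_1$ and $\phi_2=1$, and let $\gamma_1$ select $E_2=X_1$. Then $P\{T_2=1,\ N\ge2\}=0$. Under (121) and (122), however, the procedure continues at time 1 with probability $\tfrac12$ and then selects $E_2$ uniformly, so this probability is $\tfrac14$. Lemma 3.1 of [5] therefore needs the conditioning in (9), which (7) supplies automatically.

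**3. Selection with fixed stopping.**

3.1. *Problem.* Fix $J$, and admit only policies with $\phi_n=0$ for $n<J$ and $\phi_J=1$. PARS is now required for $n\le J$. POLS is required only for these policies and for $n<J$. This form of POLS is weaker than that of Section 2, so we reuse the proof of Theorem 2.2 rather than its statement.

3.2. *Essential completeness of policies based on $\{T_n\}$.* Here $w_n=1$ for $n\le J$. The density $\pi_n$ is carried by $\mathcal E$ for $n<J$ and by $\mathcal A$ for $n=J$. The same is true of its average (7), so $\pi^0$ also stops at $J$. The proof of Theorem 2.1 applies unchanged and gives Theorem 2.3 of [5].

The next result contains Theorem 2.4 of [5], which is the case $C_n''=0$. As in equation (63) there, the risk is computed term by term. We assume accordingly that all terms of the loss have integrable negative parts, or that all have integrable positive parts.

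THEOREM 3.1. *Let $\{T_n\}$ be* PARS *and* POLS *for fixed stopping, and let the sampling cost be*

$$\sum_{n=1}^{J}C_n'(\theta,T_n)+\sum_{n=0}^{J-1}C_n''(\theta,T_n,E_{n+1}).\tag{10}$$

*Then the policies based on $\{T_n\}$ form an essentially complete class.*

PROOF. The induction in Theorem 2.2 uses (3) only for $\pi$ and $\pi^0$, and both stop at $J$. Hence each $(T_n,D_n)$ with $n\le J$ has the same law under the two policies. The terminal loss and each term of (10) is a function of one such pair. ∎

EXAMPLE. *Discrete control process.* Gray considers $X_n=X_{n-1}+E_n+Z_n$, where $X_0=0$, $E_n\in\{-1,0,1\}$, and the $Z_n$ are independent signs with a common unknown bias. The cost is $\sum_{n=1}^J(X_n^2+CE_n^2)$, with $C>0$. He verifies that $T_n=(X_n,\sum_{j\le n}E_j)$ is PARS and POLS, and then adjoins $E_n$ to the statistic to accommodate the cost. Since the cost already has the form (10), the original two components suffice.
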